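\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bp}{\bm{p}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\tbx}{\tilde{\bm{x}}}
\newcommand{\tby}{\tilde{\bm{y}}}
\newcommand{\tbz}{\tilde{\bm{z}}}
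\newcommand{\B}{\mathrm{B}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\epsilon}

\title{Transductive Robust Learning Without a Perturbation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversarially robust learner is normally told how far the adversary may move each input, and it pays for this robustness in accuracy on clean data. We show that a transductive learner needs no such information and loses no accuracy. For every VC class on a metric space, we give a learner that matches empirical risk minimization on a clean test batch and has a guarantee on \emph{every} perturbed batch. Its error is at most the robust loss of any hypothesis, measured at twice the distance by which each point was actually moved, plus twice the clean error of that hypothesis and the usual VC term. None of the three constants can be lowered. We also give a learner that attains the optimal clean error $\OPT_0$ together with robust error $2\OPT_r+\OPT_0$ at all radii $r$ at once, even if the test points must be labeled one at a time without feedback. This is the best possible, whereas an inductive predictor with clean error $\OPT_0$ can be forced to have robust error $1-\OPT_r$.
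\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor $h$ on a metric space $(\calX,\rho)$ is usually judged against adversarial examples by fixing a radius $r$ and measuring the \emph{robust risk}
\begin{equation}
\Risk_r(h;\calD)=\Pr_{(x,y)\sim\calD}\left[\exists z\in\B_r(x):h(z)\neq y\right],
\end{equation}
where $\B_r(x)$ is the closed ball. For a class $\calH$, write $\OPT_r=\inf_{h\in\calH}\Risk_r(h;\calD)$. When $r$ is given, VC classes can be learned to robust risk $\OPT_r+\eps$ with the sample complexity of ordinary PAC learning \citep{HS26}.

The choice of $r$ remains a problem. It has to be made before the attack, and a wrong choice is costly in both directions. A predictor trained for radius $r$ has no guarantee at larger radii, and its error on clean data may be as large as $\OPT_r$ even when $\OPT_0=0$. More data does not help: on some distributions every optimally accurate predictor has robust risk close to $1$, although $\OPT_r$ is close to $0$. This is the trade-off between accuracy and robustness \citep{Tsipras19,Zhang19}.

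\citet{MHS22} studied robust learning in the \emph{transductive} setting. A training sample $(\bx,\by)\sim\calD^n$ and a test sample $(\tbx,\tby)\sim\calD^m$ are drawn. An adversary who sees both replaces $\tbx$ by $\tbz$, and the learner labels the whole batch $\tbz$ after seeing it. Given the radius $r$, their learner has error $2\OPT_{2r}+\eps$. They raised the possibility that seeing the attacked batch makes robust learning easier. Their evidence was an exponential gap between the known sample complexity bounds in the two settings, and that gap has since been closed \citep{Montasser26,HS26}.

We show that the batch gives another advantage, which no inductive learner can match. A transductive learner does not have to be told what the adversary is allowed to do, and it can be robust without giving up any clean accuracy.

What does the learner find out from unlabeled points chosen by an adversary? Suppose two hypotheses disagree at an observed point, and the one with the smaller margin is correct on a ball that reaches back to the hidden clean point. The other hypothesis is then constant and wrong on this ball, so it misclassifies the clean point. The training sample bounds how often that can happen. The learner can therefore compare hypotheses by comparing their margins, without knowing how far any point was moved.

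\paragraph{Unrestricted attacks: choice of competitor}
We allow $\tbz$ to be any element of $\calX^m$, and let the benchmark depend on the attack that took place. Let $r_j=\rho(\tx_j,\tz_j)$ be the displacement of the $j$-th point, which the learner does not observe. For $\kappa\geq0$, define
\begin{equation}
L_\kappa(h)=\frac1m\left|\left\{j:\exists u\in\B_{\kappa r_j}(\tx_j),\ h(u)\neq\ty_j\right\}\right|.
\end{equation}
This is the error that can be forced on $h$ by an adversary who may move each point $\kappa$ times as far as it was actually moved. We compete with $L_2$, a pointwise form of the doubled radius of \citet{MHS22}. An untouched point is charged only if $h$ misclassifies it, and a long move is free if $h$ has a correspondingly large margin there.

\paragraph{Main Contributions}
Let $\calH$ have VC dimension $d$. Our main result (Theorem~\ref{thm:main}) is a randomized learner which, with high probability and for $\eps=O(\sqrt{d/\min\{n,m\}})$, has
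\begin{align}
\err&\leq\OPT_0+\eps&&\textsf{(clean batch)},\label{eqn:intro-clean}\\
\err&\leq\inf_{h\in\calH}\left\{L_2(h)+2\,\err_\calD(h)\right\}+\eps&&\textsf{(every batch $\tbz\in\calX^m$)},\label{eqn:intro-main}
\end{align}
where $\err_\calD(h)=\Risk_0(h;\calD)$. A deterministic proper learner has the same guarantees with $2L_2(h)$ in place of $L_2(h)$.

Inequality~\eqref{eqn:intro-main} covers all constraints on the displacements at once. These include a bound on the largest displacement, a Wasserstein budget of any order, arbitrary corruption of a fraction of the batch, and radii that depend on the class or the region. Under each of them, the error is at most $\eps$ plus three times the worst-case error of the best hypothesis against the doubled displacements. We also prove the following.
\begin{enumerate}
\item If only the largest displacement $r$ is taken into account, the radius need not be doubled. One learner has error $2\OPT_r+\eps$ for all $r$. Another has clean error $\OPT_0+\eps$ and error $2\OPT_r+\OPT_0+\eps$ for all $r$. The batch size is independent of $d$, and the points may be labeled as they arrive (Theorem~\ref{thm:radii}).
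\item The constants are optimal, already for halfspaces in the plane and a known distribution. This applies to the three constants in \eqref{eqn:intro-main} (Theorem~\ref{thm:constants}) and to both bounds in item 1. We determine the whole worst-case trade-off curve between clean and robust error (Theorem~\ref{thm:frontier}).
\item Inductive learners have no such guarantees with any constants, even with randomized predictions and unlimited data (Theorem~\ref{thm:frontier}).
\end{enumerate}
These results are statistical. For a general class, the learners are not computationally efficient.

\paragraph{Practical Implications}
The proper learner only compares margins, and certified lower bounds on the margins suffice (Remark~\ref{rem:certified}). Consider $K$ certified classifiers, such as smoothed classifiers at different noise levels \citep{Cohen19}. From their errors on a clean validation set and their certificates on an unlabeled batch, the rule selects one of them in time $O(K^2m)$. Its guarantee holds against an adversary who knows the rule, which matters because many test-time defenses have failed under adaptive attacks \citep{Croce22}.

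\section{Preliminaries}
\label{sec:setup}

Throughout, $(\calX,\rho)$ is a metric space known to the learner, $\calY=\{\pm1\}$, and $\calH\subseteq\calY^\calX$ has VC dimension $1\leq d<\infty$. The letter $C$ stands for universal constants. We assume that the events we consider are measurable, which is automatic when $\calD$ has countable support.

We write $\err_{\bx,\by}(h)$ for the fraction of $(\bx,\by)$ that $h$ misclassifies. For $\bu,\bv\in[-1,1]^m$, let $\dis(\bu,\bv)=\frac1{2m}\sum_j|u_j-v_j|$. A transductive learner $\bbA$ maps $(\bx,\by,\tbz)$ to a vector in $\calY^m$, and $\err(\bbA)=\dis(\bbA(\bx,\by,\tbz),\tby)$. If $\bbA$ is randomized, its coins are tossed after $\tbz$ is chosen, and $\err(\bbA)$ denotes the average over them. The transductive risk at radius $r$ is
\[
\TR_r(\bbA;\calD)=\Ex\Big[\sup_{\tbz:\ \max_jr_j\leq r}\err(\bbA)\Big].
\]
A learner is \emph{sequential} if its $j$-th label depends on $\tbz$ only through $\tz_1,\dots,\tz_j$.

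We prove \eqref{eqn:intro-main} for a benchmark that is never larger than $L_2$. Call an index $j$ \emph{good} for $h$ if $h$ equals $\ty_j$ throughout $\B_{r_j}(\tz_j)$, and let $L(h)$ be the fraction of indices that are not good for $h$. This ball contains $\tx_j$ and $\tz_j$ and lies in $\B_{2r_j}(\tx_j)$, so
\begin{equation}
\label{eqn:sandwich}
\max\left\{\err_{\tbx,\tby}(h),\ \err_{\tbz,\tby}(h)\right\}\leq L(h)\leq L_2(h).
\end{equation}

\begin{defn}[Overruling]
The \emph{margin} of $h$ at $z$ is the interval $I(h,z)=\{r\geq0:h\text{ is constant on }\B_r(z)\}$. We say that $g$ \emph{overrules} $h$ at $z$ if $g(z)\neq h(z)$ and $I(g,z)\supseteq I(h,z)$. Let $W(g,h)$ be the fraction of $j\in[m]$ such that $g$ overrules $h$ at $\tz_j$.
\end{defn}

Margins are totally ordered by inclusion. Hence, wherever two hypotheses disagree, at least one overrules the other. Unlike $L$, the quantity $W$ is determined by the unlabeled batch.

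\section{Main Results}
\label{sec:main-results}

Our first two learners use the training sample only through a function $e:\calH\to[0,\infty)$ that takes finitely many values and is meant to bound the clean test error. We take
\begin{equation}
\label{eqn:e}
e(h)=\err_{\bx,\by}(h)+\eps_0,\qquad\eps_0=C\sqrt{\frac{d+\log(2/\delta)}{\min\{n,m\}}}.
\end{equation}
Both learners pick $h_0\in\argmin_he(h)$, and output $h_0(\tbz)$ if
\begin{equation}
\label{eqn:test}
\dis(h_0(\tbz),g(\tbz))\leq e(h_0)+e(g)\qquad\text{for all }g\in\calH.
\end{equation}
They differ when this test fails. The \emph{tournament learner} $\bbA_{\rm tour}$ then outputs $\hat h(\tbz)$, where
\begin{equation}
\label{eqn:tournament}
\hat h\in\argmin_{h\in\calH}\Phi(h),\qquad\Phi(h)=\max_{g\in\calH}\left\{W(g,h)+e(h)-e(g)\right\}.
\end{equation}
Here a rival $g$ scores wherever it overrules $h$, and pays for its additional training error.

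The \emph{randomized learner} $\bbA_{\rm rand}$ considers all accounts of the batch that are consistent with $e$. An \emph{explanation} is a triple $(h,G,\bv)$ with $h\in\calH$, $G\subseteq[m]$ and $\bv\in\calY^m$, such that $v_j=h(\tz_j)$ for $j\in G$ and
\begin{equation}
\label{eqn:explanation}
\frac1m\left|\{j\in G:g\text{ overrules }h\text{ at }\tz_j\}\right|\leq e(g)\qquad\text{for all }g\in\calH.
\end{equation}
The learner finds $\bp\in[-1,1]^m$ satisfying the linear inequalities
\begin{equation}
\label{eqn:lp}
\dis(\bp,\bv)\leq1-\frac{|G|}{m}+2e(h)\qquad\text{for every explanation }(h,G,\bv),
\end{equation}
and labels the $j$-th point $+1$ with probability $(1+p_j)/2$. Lemma~\ref{lem:feasible} shows that such a $\bp$ always exists.

\begin{thm}[Unrestricted attacks]
\label{thm:main}
For any $n,m\in\mathbb N$, $\delta\in(0,1)$ and distribution $\calD$, the following holds with probability at least $1-\delta$ over the two samples, for $\eps=4\eps_0$. For all $\tbz\in\calX^m$ and all $h\in\calH$,
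\begin{align*}
\err(\bbA_{\rm rand})&\leq L(h)+2\min\{\err_\calD(h),L(h)\}+\eps,\\
\err(\bbA_{\rm tour})&\leq2L(h)+2\min\{\err_\calD(h),L(h)\}+\eps.
\end{align*}
If $\tbz=\tbx$, both learners have error at most $\OPT_0+\eps$.
\end{thm}

\begin{rem}[Other choices of $e$]
The analysis works for any $e$ that bounds the clean test error (Lemma~\ref{lem:deterministic}). For $m=n$, the classical double-sample bound lets us take $e(h)=\Delta=O((d\log(2n)+\log(1/\delta))/n)$ when $\err_{\bx,\by}(h)=0$, and $e(h)=1$ otherwise. The error is then at most $2\Delta$ whenever some consistent $h$ has $L(h)=0$. This is the realizable rate of \citet{MHS22}, obtained from clean training data without knowing the radius. If the training points are also perturbed, by at most a known distance $\gamma$, we can replace $\err_{\bx,\by}(h)$ in \eqref{eqn:e} by the empirical robust loss at radius $\gamma$ on the observed training points, which is at least as large.
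\end{rem}

\begin{rem}[Certified margins]
\label{rem:certified}
We may replace $I(h,z)$ by any interval $[0,c(h,z)]\subseteq I(h,z)$, and call $j$ good for $h$ when $h(\tz_j)=\ty_j$ and $c(h,\tz_j)\geq r_j$. Theorem~\ref{thm:main} holds for the resulting $L$, with the same proof.
\end{rem}

The next theorem avoids doubling the radius when the attack is summarized by its largest displacement.

\begin{thm}[All radii at once]
\label{thm:radii}
Let $\eps,\delta\in(0,\frac12)$, $n\geq C\eps^{-2}(d+\log\frac1{\eps\delta})$ and $m\geq C\eps^{-2}\log\frac1{\eps\delta}$. There are deterministic learners $\bbA_1$ and $\bbA_2$ such that, for any $\calD$, with probability at least $1-\delta$ the following holds for all $r\geq0$ and all $\tbz$ with $\max_jr_j\leq r$:
\begin{enumerate}[(a)]
\item $\err(\bbA_1)\leq2\OPT_r+\eps$.
\item $\err(\bbA_2)\leq2\OPT_r+\OPT_0+\eps$, and $\err(\bbA_2)\leq\OPT_0+\eps$ if $\tbz=\tbx$.
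\end{enumerate}
If $m\geq C\eps^{-5}\log^2\frac1{\eps\delta}$, both learners can be taken to be sequential.
\end{thm}

For the lower bounds, let $\calH_2$ be the class of halfspaces in the Euclidean plane, including the two constant functions. Call a triple $(c_1,c_2,\kappa)$ of nonnegative numbers \emph{attainable} if for every $\calD$ and $\eps>0$ there are $n$, $m$ and a randomized learner $\bbA$, all allowed to depend on $\calD$, such that under every attack
\begin{equation}
\label{eqn:attainable}
\Ex[\err(\bbA)]\leq\Ex\Big[\inf_{h\in\calH_2}\left\{c_1L_\kappa(h)+c_2\,\err_\calD(h)\right\}\Big]+\eps.
\end{equation}
By Theorem~\ref{thm:main} and \eqref{eqn:sandwich}, the triple $(1,2,2)$ is attainable.

\begin{thm}[Optimality of the constants]
\label{thm:constants}
The triple $(c_1,c_2,\kappa)$ is not attainable in any of the following cases: (a) $c_1<1$; (b) $c_1=1$ and $c_2<2$; (c) $\kappa<2$.
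\end{thm}

\section{Transductive vs.~Inductive}
\label{sec:comparisons}

An inductive learner labels each test point in isolation, so it is a transductive learner with $m=1$. We compare the two settings by asking how robust a learner can be at a given level of accuracy.

\begin{thm}[The trade-off in the two settings]
\label{thm:frontier}
Let $\calH=\calH_2$ and $0\leq a<b\leq\frac14$. There is a distribution $\calD$ with $\OPT_0=a$ and $\OPT_r=b$ for all $r\geq1$ such that the following holds for all $n,m$, all $\theta\in[0,1]$, and every randomized learner $\bbA$, even one that knows $\calD$. If $\TR_0(\bbA;\calD)\leq\theta a+(1-\theta)b$, then
\begin{align}
\TR_1(\bbA;\calD)&\geq\theta(2b+a)+(1-\theta)b&&\textsf{(Transductive, any $m$)},\label{eqn:frontier-T}\\
\TR_1(\bbA;\calD)&\geq\theta(1-b)&&\textsf{(Inductive, $m=1$)}.\label{eqn:frontier-I}
\end{align}
\end{thm}

Letting $\theta\to1$ in \eqref{eqn:frontier-T} shows that Theorem~\ref{thm:radii}(b) is tight, and taking also $a=0$ shows that the factor $2$ in Theorem~\ref{thm:radii}(a) is tight. The intermediate points are attained too, for every VC class, distribution and radius $r$. Run $\bbA_2$ with probability $\theta$, and otherwise run an inductive learner with robust risk at most $\OPT_r+\eps$ \citep{MHS19,HS26}. With $a=\OPT_0$ and $b=\OPT_r$, this mixture has clean risk at most $\theta a+(1-\theta)b$ and robust risk at most $\theta(2b+a)+(1-\theta)b$, up to $O(\eps+\delta)$. So \eqref{eqn:frontier-T} is the exact worst-case trade-off curve for transduction.

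Along this whole curve the robust risk stays below $3\OPT_r$. For induction, take $a=0$ and $\theta=\frac12$ in \eqref{eqn:frontier-I}. A clean risk of $b/2$ forces a robust risk of at least $3/8$, however small $b$ is. In the construction one hypothesis has no clean error, and a constant hypothesis has robust risk $b$ at every radius. Theorems~\ref{thm:main} and~\ref{thm:radii} therefore have no inductive analogue, for any approximation factor or any inflation of the radius.

The construction explains the difference. A rare group of positive examples lies within reach of a large group of negative ones. An inductive predictor that recognizes the rare group can be fooled on every negative example. A transductive learner knows how many points should belong to the rare group, and stops trusting it when too many appear. To go unnoticed, the adversary can only attack about as many points as the rare group contains.

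\paragraph{Batches vs.~Memory}
The sequential learners of Theorem~\ref{thm:radii} answer each query immediately and never see a test label. They differ from an inductive predictor only in remembering earlier queries. Thus memory alone reduces the trade-off to a constant factor.

\section{Proofs}
\label{sec:proofs}

We use two classical facts about a class of VC dimension $d$ \citep[see][Chapters 2--4]{DL01}. Its Rademacher average over $t$ points is at most $C\sqrt{d/t}$. Consequently, with probability $1-\delta$ over $t$ i.i.d.~examples, all empirical errors are within $C\sqrt{(d+\log(2/\delta))/t}$ of their expectations.

\subsection{Unrestricted Attacks}

The first lemma turns an observed disagreement into a mistake on the hidden clean sample.

\begin{lem}
\label{lem:overrule}
If $j$ is good for $h$, and $g$ overrules $h$ at $\tz_j$, then $g(\tx_j)\neq\ty_j$.
\end{lem}

\begin{proof}
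We have $r_j\in I(h,\tz_j)\subseteq I(g,\tz_j)$, so $g$ is constant on $\B_{r_j}(\tz_j)$. This ball contains $\tx_j$. Hence $g(\tx_j)=g(\tz_j)\neq h(\tz_j)=\ty_j$.
\end{proof}

\begin{lem}
\label{lem:feasible}
For every $\tbz$, the system \eqref{eqn:lp} has a solution $\bp\in[-1,1]^m$.
\end{lem}

\begin{proof}
The system has finitely many distinct inequalities, and we fix one explanation for each. For $\bv\in\calY^m$, the function $\dis(\bp,\bv)=\frac1{2m}\sum_j(1-p_jv_j)$ is affine in $\bp$. By the minimax theorem, it suffices to show that for every distribution $\pi$ on these explanations there is a $\bp$ with
\begin{equation}
\label{eqn:dual}
\Ex_\pi[\dis(\bp,\bv)]\leq\Ex_\pi\left[1-|G|/m+2e(h)\right].
\end{equation}
Fix $\pi$, and set
\[
\alpha_j=\pi(j\in G,\ v_j=+1),\qquad\beta_j=\pi(j\in G,\ v_j=-1),\qquad\gamma_j=\pi(j\notin G)=1-\alpha_j-\beta_j.
\]
Let $p_j\in\{\pm1\}$ be a most likely value of $v_j$. Then
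\begin{equation}
\label{eqn:pointwise}
\pi(v_j\neq p_j)\leq\min\left\{\tfrac12,\ \gamma_j+\alpha_j,\ \gamma_j+\beta_j\right\}\leq\gamma_j+2\alpha_j\beta_j.
\end{equation}
To verify the second inequality, note that $\alpha_j\geq\frac12$ implies $\beta_j\leq2\alpha_j\beta_j$, and symmetrically for $\beta_j\geq\frac12$. If both are below $\frac12$, then
$\gamma_j+2\alpha_j\beta_j=\frac12+\frac12(1-2\alpha_j)(1-2\beta_j)\geq\frac12$.

Now draw $(h,G,\bv)$ and $(h',G',\bv')$ independently from $\pi$. The event that $j\in G\cap G'$ and $h(\tz_j)\neq h'(\tz_j)$ has probability $2\alpha_j\beta_j$. On this event one of $h,h'$ overrules the other at $\tz_j$. Apply \eqref{eqn:explanation} to the first explanation with $g=h'$ and to the second with $g=h$. The fraction of indices $j$ for which the event occurs is then at most $e(h')+e(h)$. Taking expectations gives $\frac1m\sum_j2\alpha_j\beta_j\leq2\Ex_\pi[e(h)]$. Since $\frac1m\sum_j\gamma_j=\Ex_\pi[1-|G|/m]$, averaging \eqref{eqn:pointwise} over $j$ proves \eqref{eqn:dual}.
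\end{proof}

\begin{lem}
\label{lem:deterministic}
Suppose that $\err_{\tbx,\tby}(g)\leq e(g)$ for all $g\in\calH$. Then for all $\tbz\in\calX^m$ and $h\in\calH$,
\[
\err(\bbA_{\rm rand})\leq L(h)+2e(h)\qquad\text{and}\qquad\err(\bbA_{\rm tour})\leq2L(h)+2e(h).
\]
If $\tbz=\tbx$, both learners have error at most $\min_he(h)$.
\end{lem}

\begin{proof}
If $\tbz=\tbx$, the triangle inequality through $\tby$ gives \eqref{eqn:test}. Both learners then use $h_0$, whose error is at most $e(h_0)=\min_he(h)$.

Now fix any $\tbz$ and $h$. If \eqref{eqn:test} holds, then by \eqref{eqn:sandwich} the error of both learners is at most
\[
\dis(h_0(\tbz),h(\tbz))+\err_{\tbz,\tby}(h)\leq e(h_0)+e(h)+L(h)\leq L(h)+2e(h).
\]
Assume from here on that \eqref{eqn:test} fails, and let $G$ be the set of indices that are good for $h$. By Lemma~\ref{lem:overrule} and the assumption on $e$, the triple $(h,G,\tby)$ is an explanation. Hence \eqref{eqn:lp} gives $\err(\bbA_{\rm rand})=\dis(\bp,\tby)\leq L(h)+2e(h)$.

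For the tournament, \eqref{eqn:explanation} gives $W(g,h)\leq L(h)+e(g)$ for every $g$. Therefore
\[
\Phi(\hat h)\leq\Phi(h)\leq L(h)+e(h).
\]
Consider an index $j$ with $\hat h(\tz_j)\neq\ty_j$. If $j\in G$, then $\hat h$ and $h$ disagree at $\tz_j$, and one overrules the other. So there are three possibilities: $j\notin G$; or $j\in G$ and $\hat h$ overrules $h$; or $h$ overrules $\hat h$. They account for fractions at most $L(h)$, $e(\hat h)$ and $W(h,\hat h)$ of the batch. Taking $g=h$ in the definition of $\Phi(\hat h)$, we conclude that
\[
\err(\bbA_{\rm tour})\leq L(h)+e(\hat h)+W(h,\hat h)\leq L(h)+\Phi(\hat h)+e(h)\leq2L(h)+2e(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a large enough constant in \eqref{eqn:e}, with probability at least $1-\delta$ both $\err_{\bx,\by}(h)$ and $\err_{\tbx,\tby}(h)$ are within $\eps_0/2$ of $\err_\calD(h)$ for all $h\in\calH$. This event does not involve $\tbz$. On it, by \eqref{eqn:sandwich},
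\[
\err_{\tbx,\tby}(h)\leq e(h)\leq\min\{\err_\calD(h),\err_{\tbx,\tby}(h)\}+2\eps_0\leq\min\{\err_\calD(h),L(h)\}+2\eps_0.
\]
All the claims now follow from Lemma~\ref{lem:deterministic}.
\end{proof}

\subsection{All Radii at Once}

We train a short list of predictors of increasing robustness, and then combine them on the batch. The list must cover a continuum of radii, and the radii at which $\OPT_r$ increases are unknown. We place the list using the empirical robust optimum. That quantity can be far below $\OPT_r$, because robust losses need not converge uniformly over a VC class \citep{MHS19}. We therefore need predictors that compete with the expected empirical optimum itself.

Let $\bar\calH$ be the closure of $\calH$ in the product topology of $\calY^\calX$. It is compact. It has the same restrictions to finite sets as $\calH$, and so the same VC dimension. For a map $\calU:\calX\to2^\calX$ with nonempty values, a function $f:\calX\to[-1,1]$ and a sample $S$, define
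\[
\ell_\calU(f;x,y)=\sup_{z\in\calU(x)}\frac{|f(z)-y|}{2},\qquad\opt_\calU(S)=\min_{h\in\bar\calH}\frac1{|S|}\sum_{(x,y)\in S}\ell_\calU(h;x,y),
\]
and let $\Risk_\calU(f)=\Ex_{\calD}[\ell_\calU(f;x,y)]$. The next lemma uses the binomial bagging of \citet{HS26}, their leave-one-out argument, and the prefix averaging of \citet{AdenAli23}. We include a proof because of the different right-hand side.

\begin{lem}
\label{lem:bagging}
Given $\calU$ and $S\sim\calD^{2s}$, one can construct $f:\calX\to[-1,1]$ such that, with probability at least $1-\delta$,
\[
\Risk_\calU(f)\leq\Ex[\opt_\calU(S)]+C\sqrt{\frac{d+\log(2/\delta)}{s}}.
\]
\end{lem}

\begin{proof}
We drop the subscript $\calU$. For each finite multiset $T$ of examples, including the empty one, fix $h_T\in\bar\calH$ minimizing the total loss on $T$. For $T=((x_i,y_i))_{i\in[t]}$, let $T_A$ be the subsample indexed by $A\subseteq[t]$, and let $f_T=2^{-t}\sum_Ah_{T_A}$.

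Write $T_{-i}$ for $T$ without its $i$-th example. Choose $z_i\in\calU(x_i)$ attaining the supremum in $\ell(f_{T_{-i}};x_i,y_i)$, which is possible since $f_{T_{-i}}$ has finite range. Let $\lambda_i(h)=\mathbf 1\{h(z_i)\neq y_i\}$. Let $A$ be a uniformly random subset of $[t]$, and put $\sigma_i=-1$ for $i\in A$ and $\sigma_i=1$ otherwise. Then
\begin{align}
\sum_{i=1}^t\ell(f_{T_{-i}};x_i,y_i)&=2\,\Ex\sum_{i\notin A}\lambda_i(h_{T_A})=2\,\Ex\sum_{i\in A}\lambda_i(h_{T_A})+2\,\Ex\sum_{i=1}^t\sigma_i\lambda_i(h_{T_A})\notag\\
&\leq2\,\Ex\sum_{i\in A}\ell(h_T;x_i,y_i)+2\,\Ex\sup_{h\in\bar\calH}\sum_{i=1}^t\sigma_i\lambda_i(h)\leq t\cdot\opt(T)+C\sqrt{dt}.\label{eqn:loo}
\end{align}
The first inequality uses $\lambda_i(h)\leq\ell(h;x_i,y_i)$ and the optimality of $h_{T_A}$ on $T_A$. The second is the Rademacher bound at the points $z_i$, which do not depend on $A$.

Let $S_t$ consist of the first $t$ examples of $S=((x_i,y_i))_{i\in[2s]}$. All sums below run over $s<t\leq2s$. Set $f=\frac1s\sum_tf_{S_{t-1}}$, $\xi_t=\ell(f_{S_{t-1}};x_t,y_t)$ and $\eta=C\sqrt{\log(2/\delta)/s}$. Each of the following holds with probability at least $1-\delta/3$.
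\begin{enumerate}[(i)]
\item $\frac1s\sum_t\Risk(f_{S_{t-1}})\leq\frac1s\sum_t\xi_t+\eta$. This is Azuma's inequality, since $\Ex[\xi_t\mid S_{t-1}]=\Risk(f_{S_{t-1}})$.
\item $\frac1s\sum_t\xi_t\leq\frac1s\sum_t\opt(S_t)+C\sqrt{d/s}+\eta$. To see this, let $\mathcal F_t$ be generated by the unordered multiset $S_t$ and the ordered examples after time $t$. These $\sigma$-fields grow as $t$ decreases, and $\xi_t$ is $\mathcal F_{t-1}$-measurable. By exchangeability and \eqref{eqn:loo}, $\Ex[\xi_t\mid\mathcal F_t]\leq\opt(S_t)+C\sqrt{d/t}$. Apply Azuma's inequality in reverse time.
\item $\frac1s\sum_t\opt(S_t)\leq\Ex[\opt(S)]+\eta$. Indeed, $\opt(S)$ is at least the average of $\opt$ over the subsamples of size $t$, so $\Ex[\opt(S_t)]\leq\Ex[\opt(S)]$. Changing one example changes the left side by at most $1/s$, so McDiarmid's inequality applies.
\end{enumerate}
The loss is convex in $f$, so $\Risk(f)\leq\frac1s\sum_t\Risk(f_{S_{t-1}})$. Combining the bounds proves the lemma.
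\end{proof}

\begin{lem}
\label{lem:ladder}
Let $K=\lceil1/\eps\rceil$ and $n\geq C\eps^{-2}(d+\log\frac1{\eps\delta})$. From the training sample one can construct an integer $0\leq k_0\leq K$, functions $f_{k_0},\dots,f_K:\calX\to[-1,1]$, and maps with $\B_0\subseteq\calU_{k_0}\subseteq\dots\subseteq\calU_K$ pointwise, such that with probability at least $1-\delta$:
\begin{enumerate}[(i)]
\item $\Risk_{\calU_k}(f_k)\leq(k+2)\eps$ for all $k_0\leq k\leq K$.
\item For every $r\geq0$ there is $k\in\{k_0,\dots,K\}$ with $\B_r\subseteq\calU_k$ and $k\eps\leq\OPT_r+2\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
Take disjoint parts $S,S'$ of the training sample, each of size $2s$, where $s=\lfloor n/4\rfloor$. For an interval $J\subseteq[0,\infty)$ containing $0$, let $\B_J(x)=\bigcup_{r\in J}\B_r(x)$, $O_J=\opt_{\B_J}(S')$ and $\mu_J=\Ex[O_J]$. Both $O_J$ and $\mu_J$ are monotone in $J$, and $\mu_{[0,r]}\leq\OPT_r$. For each fixed $J$, McDiarmid's inequality bounds the probability of each of the events $O_J>\mu_J+\eps$ and $O_J<\mu_J-\eps$ by $\delta'=\delta/(3K+3)$.

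For $0\leq k\leq K$, define $J_k=\{r\geq0:O_{[0,r]}\leq k\eps\}$, and note that $J_K=[0,\infty)$. Let $k_0$ be the least $k$ with $J_k\neq\emptyset$. For $k\geq k_0$, let $\calU_k=\B_{J_k}$, and let $f_k$ be given by Lemma~\ref{lem:bagging} for $\calU_k$ and $S$.

We first check that $O_{J_k}\leq k\eps$ for $k\geq k_0$, even if $J_k$ has no largest element. For $r\in J_k$, the set of $h\in\bar\calH$ whose empirical $\B_r$-loss on $S'$ is at most $k\eps$ is closed and nonempty. These sets decrease with $r$, so by compactness they have a common element $h$. The set of examples of $S'$ on which $h$ incurs loss grows with $r$. Its union over $r\in J_k$ therefore contains at most a $k\eps$ fraction of $S'$.

For (i), fix $k$ and consider the nonrandom family of intervals $J$ with $\mu_J>(k+1)\eps$. If it is nonempty, it contains a sequence $J^1\supseteq J^2\supseteq\cdots$ such that every member contains some $J^i$. If $J_k$ belongs to the family, then $O_{J^i}\leq k\eps$ for some $i$. These events increase with $i$ and each has probability at most $\delta'$, so their union has probability at most $\delta'$. Outside this union, $J_k$ is empty or $\mu_{J_k}\leq(k+1)\eps$. Since $S$ is independent of $J_k$, Lemma~\ref{lem:bagging} gives $\Risk_{\calU_k}(f_k)\leq\mu_{J_k}+\eps$ except with probability $\delta'$.

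For (ii), fix $k$ and consider the nonrandom set of radii with $\OPT_r\leq(k-1)\eps$. If it is nonempty, it contains a sequence $r^1\leq r^2\leq\cdots$ such that every member is at most some $r^i$. The events $O_{[0,r^i]}>k\eps$ increase with $i$ and each has probability at most $\delta'$. So, except with probability $\delta'$, the whole set lies in $J_k$. When this holds for every $k$, (ii) follows with $k=\min\{K,\lceil\OPT_r/\eps\rceil+1\}$. A union bound over $3(K+1)$ events completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radii}]
We prove the bounds with $O(\eps)$ in place of $\eps$ and failure probability $3\delta$. Rescaling then gives the statement. Take the list from Lemma~\ref{lem:ladder}, and let $a_l=\min\{1,(l+3)\eps\}$. Let $h_0\in\calH$ minimize the training error, and let $a_*=\err_{\bx,\by}(h_0)+2\eps$. By uniform convergence, with probability $1-\delta$ we have $\err_\calD(h_0)+\eps\leq a_*\leq\OPT_0+3\eps$.

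Divide the test indices into $N$ consecutive blocks of size $\lfloor m/N\rfloor$. For the batch learners, $N=1$. For the sequential learners, $N=\lceil(K+1)(\tau+1)/\eps\rceil$, where $\tau=\ln(K+1)/\eps$. The leftover points form at most an $\eps$ fraction of the batch and are labeled arbitrarily. The test sample is independent of $h_0$ and the list, and the assumptions on $m$ make each block large enough for Hoeffding's inequality and a union bound over $N(K+2)$ events. So with probability $1-\delta$, in every block the clean error of $h_0$ is at most $a_*$, and the average of $\ell_{\calU_l}(f_l;\tx_j,\ty_j)$ is at most $a_l$ for every $l\geq k_0$.

None of these events involves $r$ or $\tbz$, and we assume that they all hold. Fix $r$ and $\tbz$ with $\max_jr_j\leq r$. Let $k$ be given by Lemma~\ref{lem:ladder}(ii), so that $a_k\leq\OPT_r+5\eps$. Write $F_l=f_l(\tbz)$, and let $\dis_t$ denote the distance $\dis$ computed on block $t$ alone. Since $\tz_j\in\calU_l(\tx_j)$ for all $l\geq k$,
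\begin{equation}
\label{eqn:valid}
\dis_t(\tby,F_l)\leq a_l\qquad\text{for all blocks }t\text{ and all }l\geq k.
\end{equation}

\paragraph{The batch learner $\bbA_1$.}
Find the least $i\geq k_0$ for which some $\bv\in\calY^m$ satisfies $\dis(\bv,F_l)\leq a_l$ for all $l\geq i$, and output such a $\bv$. This is the intersection rule of \citet{JOR22}. By \eqref{eqn:valid} we have $i\leq k$, so $\dis(\bv,\tby)\leq\dis(\bv,F_k)+\dis(F_k,\tby)\leq2a_k$.

\paragraph{The sequential learner $\bbA_1$.}
The learner proceeds through phases $i=k_0,k_0+1,\dots$. At the start of phase $i$, it sets $Q_l=0$ for $i\leq l\leq K$. During a block $t$, it uses weights $w_l\propto e^{\eps Q_l}$ that sum to one over $l\geq i$, and predicts
\[
v_j=\operatorname{sign}\Big(\sum_{l\geq i}w_lf_l(\tz_j)\Big),
\]
with $\operatorname{sign}(0)=1$. After the block, it adds $q_l=\dis_t(\bv,F_l)-a_l\in[-1,1]$ to each $Q_l$. This requires no test labels. If the phase has now lasted $T$ blocks and $\max_{l\geq i}Q_l>\tau+\eps T$, the next phase begins. Phase $K$ never ends, since $a_K=1$.

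We claim that the learner never leaves phase $k$. The prediction $v_j$ minimizes $\sum_lw_l|v-f_l(\tz_j)|$ over $v\in\calY$. So in phase $k$, by \eqref{eqn:valid},
\[
\sum_{l\geq k}w_lq_l\leq\sum_{l\geq k}w_l\left(\dis_t(\tby,F_l)-a_l\right)\leq0.
\]
By Hoeffding's lemma, each block multiplies $\sum_le^{\eps Q_l}$ by $\sum_lw_le^{\eps q_l}\leq e^{\eps^2/2}$. After $T$ blocks we thus have $\max_lQ_l\leq\tau+\eps T/2$, which proves the claim.

Consequently, $Q_k$ is tracked in every phase that occurs. After the last block of a phase of length $T$, we have $Q_k\leq\tau+\eps T+1$, because the threshold had not been exceeded one block earlier. There are at most $K+1$ phases. If the learner is run on $N'\leq N$ blocks, summing over the phases and using \eqref{eqn:valid} gives
\begin{equation}
\label{eqn:sequential}
\sum_t\dis_t(\bv,\tby)\leq\sum_t\left(\dis_t(\bv,F_k)+a_k\right)\leq(2a_k+\eps)N'+(K+1)(\tau+1)\leq2a_kN'+2\eps N.
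\end{equation}
Taking $N'=N$ proves (a).

\paragraph{The learner $\bbA_2$.}
Say that block $t$ \emph{passes} if $\dis_t(h_0(\tbz),F_l)\leq a_*+a_l$ for all $l\geq k_0$. In the batch case, $\bbA_2$ uses $h_0$ if the single block passes, and runs $\bbA_1$ otherwise. In the sequential case, it uses $h_0$ up to the end of the first block that fails, and runs $\bbA_1$ on the remaining blocks.

If $\tbz=\tbx$, then $\dis_t(\tby,F_l)\leq a_l$ for all $l\geq k_0$, because $\B_0\subseteq\calU_l$. Every block then passes by the triangle inequality, and the error on each block is at most $a_*\leq\OPT_0+3\eps$. For general $\tbz$, the error of $h_0$ on a block that passes is at most
\[
\dis_t(h_0(\tbz),F_k)+\dis_t(F_k,\tby)\leq a_*+2a_k.
\]
In the sequential case, the first failing block contributes at most $1/N\leq\eps$ to the error, and the later blocks are covered by \eqref{eqn:sequential}. In both cases the total error is at most $a_*+2a_k+O(\eps)\leq\OPT_0+2\OPT_r+O(\eps)$.
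\end{proof}

\subsection{Lower Bounds}

All the attacks below perturb the test examples independently, by a fixed and possibly random rule. The pairs $(\tz_j,\ty_j)$ are then i.i.d.~from a finitely supported law $P$, and independent of the training sample. For a learner $\bbA$, let
\[
\phi(z)=\frac1m\sum_{j=1}^m\Pr\left[\bbA\text{ labels the $j$-th point }+1\ \middle|\ \tz_j=z\right].
\]
Given $\tz_j$, the label $\ty_j$ is independent of everything the learner sees. Hence
\begin{equation}
\label{eqn:iid}
\Ex[\err(\bbA)]=\sum_z\Big(P(z,-1)\,\phi(z)+P(z,+1)\,(1-\phi(z))\Big).
\end{equation}
The function $\phi$ depends on the attack only through the marginal law of $\tz_j$. In what follows, $u$ and $w$ are two points of the plane at distance $1$.

\begin{proof}[Proof of Theorem~\ref{thm:constants}]
(a) Let $\calD$ be uniform on $(u,-1)$ and $(w,+1)$, and replace each test point by a uniformly random element of $\{u,w\}$. Every learner has expected error $\frac12$. A halfspace $h$ that labels $u$ and $w$ correctly has $\err_\calD(h)=0$. It also has $\Ex[L_\kappa(h)]\leq\frac12$, since each point stays in place with probability $\frac12$. So \eqref{eqn:attainable} fails for $\eps<(1-c_1)/2$.

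\smallskip
(b) Let $\calD$ put mass $\frac34$ on $(u,-1)$ and $\frac14$ on $(w,+1)$. Fix $s\in(0,1)$ with $1+s>c_2$. The first attack moves mass $s/4$ from $u$ to $w$. The second moves all positive examples to $u$, and negative mass $(1+s)/4$ to $w$. Both leave total mass $(1+s)/4$ at $w$, so they share the function $\phi$.

Under the first attack, a halfspace that labels $u$ and $w$ correctly shows that the right side of \eqref{eqn:attainable} is at most $s/4+\eps$. By \eqref{eqn:iid}, the left side is at least $s/4+(1-s)(1-\phi(w))/4$. Hence $\phi(w)\geq1-4\eps/(1-s)$.

Under the second attack, $w$ carries only negative examples, and each label has mass at least $\frac14$ at $u$. So the left side of \eqref{eqn:attainable} is at least $\frac14+(1+s)\phi(w)/4$. The constant hypothesis $-1$ shows that the right side is at most $(1+c_2)/4+\eps$. Therefore
\[
(1+s)\Big(1-\frac{4\eps}{1-s}\Big)\leq c_2+4\eps,
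\]
which is false for small $\eps$.

\smallskip
(c) Let $\lambda=\kappa/2<1$, so that $1+\lambda>\kappa$. Choose $M>0$ so large that $\nu=\sqrt{1+\lambda^2/M^2}$ satisfies $(1+\lambda)/\nu>\kappa$. Then choose a positive integer $N$ with $(1-\lambda)/\nu>\kappa M/N$. Let $\calD$ be uniform on the $2N+2$ examples
\[
\big((-M+2iM/N,\ y),\ y\big),\qquad0\leq i\leq N,\quad y\in\{\pm1\}.
\]
These form a positive row above a negative row.

The first attack moves each positive point right by $M/N$, except that the rightmost one goes to $(M,0)$. It moves each negative point left by $M/N$, except that the leftmost one goes to $(-M,0)$. Consider the halfspace $h(x_1,x_2)=\operatorname{sign}(x_2+\lambda x_1/M)$, which has $\err_\calD(h)=0$. Every clean point is at distance at least $(1-\lambda)/\nu$ from its boundary. The two exceptional points, which move by $1$, are at distance $(1+\lambda)/\nu$. By the choice of $M$ and $N$, we have $L_\kappa(h)=0$.

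The second attack is the mirror image of the first in the vertical axis, and the mirror image of $h$ has zero loss under it. So the right side of \eqref{eqn:attainable} equals $\eps$ for both attacks. Both produce the uniform distribution on the $2N$ midpoints between neighbors in a row and the two points $(\pm M,0)$. At each of the last two points, the attacks have opposite labels. By \eqref{eqn:iid}, the two expected errors sum to at least $1/(N+1)$. Thus \eqref{eqn:attainable} fails for $\eps<1/(2N+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Let $\calD$ put mass $1-a-b$ on $(u,-1)$, mass $b$ on $(w,+1)$, and mass $a$ on $(w,-1)$. Then $\OPT_0=a$, and the constant $-1$ has robust risk $b$ at every radius. For $r\geq1$, a hypothesis with smaller robust risk would have to be positive on $\B_r(w)$. It would then misclassify $(u,-1)$, which has mass greater than $b$. So $\OPT_r=b$.

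Let $\phi$ be defined by the unperturbed batch. By \eqref{eqn:iid}, $\TR_0(\bbA;\calD)\geq\phi(w)a+(1-\phi(w))b$, so the assumption gives $\phi(w)\geq\theta$.

For \eqref{eqn:frontier-T}, move all positive examples to $u$, and negative mass $b$ from $u$ to $w$. The marginal law is unchanged, and so is $\phi$. Now $w$ carries negative mass $a+b$, while $u$ carries positive mass $b$ and negative mass $1-a-2b\geq b$. By \eqref{eqn:iid},
\[
\TR_1(\bbA;\calD)\geq(a+b)\phi(w)+b\geq\theta(2b+a)+(1-\theta)b.
\]
For \eqref{eqn:frontier-I}, note that $\phi(w)$ does not depend on the attack when $m=1$. Moving every example to $w$ gives $\TR_1(\bbA;\calD)\geq(1-b)\phi(w)\geq\theta(1-b)$.
\end{proof}

\section{Discussion}
\label{sec:dis}

\paragraph{Related Work}
The closest work is that of \citet{MHS22}. They observed that a hypothesis which is constant around a perturbed point also determines the label it gives to the hidden clean point. Lemma~\ref{lem:overrule} is a comparative form of this observation, in which the margin of a second hypothesis replaces the known radius. Their results hold for an arbitrary known perturbation set and allow perturbed training data, whereas our theorems are stated for clean training data. In the inductive setting, VC classes were shown to be robustly learnable by \citet{MHS19}, with linear sample complexity by \citet{Montasser26}, and at the optimal rates by \citet{HS26}. These learners are given the perturbation set. For one known radius they attain the factor $1$, and by Theorem~\ref{thm:frontier} the factor $2$ is the cost of serving all radii.

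The conflict between accuracy and robustness was established by \citet{Tsipras19} and \citet{Zhang19}, and \eqref{eqn:frontier-I} is a two-point version of the example of the former. \citet{BC21} and \citet{CU22} avoid the conflict by changing the requirement, so that the region of robustness around each point is determined by the data distribution. In our benchmark, the radii are determined by the attack.

\citet{GKKM20} handle arbitrary test batches by letting the learner abstain, possibly on every perturbed point. \citet{Palumbo23} combine transduction with rejection for a known perturbation set. Our learners label every point. \citet{Chen21} separate transductive from inductive defenses in a particular data model with a fixed threat model.

Several of our techniques have precedents. Adapting to one ordered parameter by comparing estimates goes back to \citet{Lepski90}. The selection step of the batch learner $\bbA_1$ is the rule of \citet{JOR22} for estimation under an unknown level of corruption, and they show that its factor $2$ is optimal in their abstract problem. They also show that this problem has no constant-factor solution with two unknown parameters. Theorem~\ref{thm:main} adapts to $m$ unknown radii by using the geometry of margins. The tournament \eqref{eqn:tournament} resembles minimum-distance selection in density estimation \citep{DL01}, where \citet{BKM19} improved the constant through duality and improper outputs. \citet{BF15} also formulate the labeling of a batch as a game constrained by known error rates, without perturbations. The sequential learner uses exponential weights \citep{FS97}.

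\paragraph{Open Problems}
How much must the learner know about the metric? Some knowledge is needed, much as in the inductive trade-offs between perturbation types of \citet{TB19}. Let $V,V'\subset\mathbb R^k$ be two closed norm balls centered at the origin whose union is not convex. Choose $v\in V$ and $v'\in V'$ with $x=(v+v')/2\notin V\cup V'$, and let $\calD$ be uniform on $(x,+1)$ and $(-x,-1)$. Separating $x$ from either ball gives a halfspace with zero robust risk against that ball. But the attacks $\pm x\mapsto\pm(x-v)$ and $\pm x\mapsto\pm(x-v')$ produce the same two points with opposite labels, so every learner has expected error at least $\frac12$ against one of them. It would be useful to characterize the families of metrics to which a learner can adapt.

Does Theorem~\ref{thm:main} have a sequential version for all VC classes? Our sequential learner relies on a finite list of predictors that covers all radii, and we do not know of such a list for the pointwise benchmark. We also do not know whether a deterministic learner can attain the constants of $\bbA_{\rm rand}$, or for which infinite classes the tournament can be approximated in polynomial time.

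\begin{thebibliography}{99}
\small

\bibitem[Aden-Ali et~al.(2023)]{AdenAli23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem[Balsubramani and Freund(2015)]{BF15}
A.~Balsubramani and Y.~Freund.
Optimally combining classifiers using unlabeled data. In \emph{COLT}, 2015.

\bibitem[Bhattacharjee and Chaudhuri(2021)]{BC21}
R.~Bhattacharjee and K.~Chaudhuri.
Consistent non-parametric methods for maximizing robustness. In \emph{NeurIPS}, 2021.

\bibitem[Bousquet et~al.(2019)]{BKM19}
O.~Bousquet, D.~Kane, and S.~Moran.
The optimal approximation factor in density estimation. In \emph{COLT}, 2019.

\bibitem[Chen et~al.(2021)]{Chen21}
J.~Chen, Y.~Guo, X.~Wu, T.~Li, Q.~Lao, Y.~Liang, and S.~Jha.
Towards adversarial robustness via transductive learning. arXiv:2106.08387, 2021.

\bibitem[Chowdhury and Urner(2022)]{CU22}
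S.~Chowdhury and R.~Urner.
Robustness should not be at odds with accuracy. In \emph{FORC}, 2022.

\bibitem[Cohen et~al.(2019)]{Cohen19}
J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter.
Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.

\bibitem[Croce et~al.(2022)]{Croce22}
F.~Croce, S.~Gowal, T.~Brunner, E.~Shelhamer, M.~Hein, and T.~Cemgil.
Evaluating the adversarial robustness of adaptive test-time defenses. In \emph{ICML}, 2022.

\bibitem[Devroye and Lugosi(2001)]{DL01}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Goldwasser et~al.(2020)]{GKKM20}
S.~Goldwasser, A.~T. Kalai, Y.~T. Kalai, and O.~Montasser.
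Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. In \emph{NeurIPS}, 2020.

\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri.
Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Jain et~al.(2022)]{JOR22}
A.~Jain, A.~Orlitsky, and V.~Ravindrakumar.
Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453, 2022.

\bibitem[Lepski(1990)]{Lepski90}
O.~V. Lepski.
On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35(3):454--466, 1990.

\bibitem[Montasser(2026)]{Montasser26}
O.~Montasser.
Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Montasser et~al.(2019)]{MHS19}
O.~Montasser, S.~Hanneke, and N.~Srebro.
VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

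\bibitem[Montasser et~al.(2022)]{MHS22}
O.~Montasser, S.~Hanneke, and N.~Srebro.
Transductive robust learning guarantees. In \emph{AISTATS}, 2022. arXiv:2110.10602.

\bibitem[Palumbo et~al.(2023)]{Palumbo23}
N.~Palumbo, Y.~Guo, X.~Wu, J.~Chen, Y.~Liang, and S.~Jha.
Two heads are actually better than one: Towards better adversarial robustness via transduction and rejection. arXiv:2305.17528, 2023.

\bibitem[Tram\`er and Boneh(2019)]{TB19}
F.~Tram\`er and D.~Boneh.
Adversarial training and robustness for multiple perturbations. In \emph{NeurIPS}, 2019.

\bibitem[Tsipras et~al.(2019)]{Tsipras19}
D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, and A.~Madry.
Robustness may be at odds with accuracy. In \emph{ICLR}, 2019.

\bibitem[Zhang et~al.(2019)]{Zhang19}
H.~Zhang, Y.~Yu, J.~Jiao, E.~P. Xing, L.~El~Ghaoui, and M.~I. Jordan.
Theoretically principled trade-off between robustness and accuracy. In \emph{ICML}, 2019.

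\end{thebibliography}

\end{document}
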